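# Drift Swapping: A Short Proof of the ELBO Approximation Guarantee for Latent SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference in latent stochastic differential equation (SDE) models is formulated in continuous time but often carried out on a grid. Hu, Smith and Linderman showed that discretization changes the evidence lower bound (ELBO) by $O((\Delta t)^{1/2})$, uniformly over bounded Lipschitz variational parameters. However, their proof requires a series expansion of the Gaussian transition laws of the variational process. We give a short proof in which these laws are never computed. The discrete Kullback–Leibler (KL) divergence equals a quadratic form minus a remainder that is the same for every prior drift, and two convenient choices of drift bound this remainder from both sides. The argument gives explicit constants and also covers nonlinear variational drifts. A separate estimate improves the rate to $O(\Delta t)$ under the original hypotheses, which is optimal.

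## 1 Introduction

Latent SDE models describe a time series through a hidden diffusion that is measured with noise. The posterior over hidden paths is rarely available in closed form, so a common strategy is to fit a second diffusion by maximizing an ELBO [1]. Natural gradient methods, including that of Verma et al. [2] and the SING algorithm of Hu et al. [3], first replace the prior by its Euler–Maruyama chain. They therefore maximize a surrogate for the continuous-time objective.

The main theorem of Hu et al. [3, Theorem 1] bounds the resulting error by a constant times the square root of the mesh size. Its proof begins with two moment estimates. It then expands the transition mean and covariance of the variational process with the Peano–Baker series, substitutes them into the Gaussian KL formula, and cancels the leading terms of a trace against those of a log-determinant.

Here we replace the transition-law computation by a single likelihood ratio between two Euler–Maruyama chains. We make three contributions:

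- (i) We isolate a remainder in the discrete KL divergence that does not depend on the prior drift, and bound it by swapping that drift for simpler ones.
- (ii) We deduce the theorem of [3] from this bound and one elementary moment estimate, without assuming that the variational process is Gaussian.
- (iii) We show separately that, in the Gaussian setting of [3], the optimal rate is $\Delta t$.

## 2 Background and problem statement

### 2.1 Prior and variational processes

The prior $p$ and the variational posterior $q$ are the laws of diffusions in $\mathbb R^D$ on $[0,T]$:

$$
p:\ dx(t)=f(x(t),t)\,dt+\Sigma^{1/2}dw(t),\qquad
q:\ dx(t)=g(x(t),t)\,dt+\Sigma^{1/2}dw(t).
$$

Here $w$ is a standard Brownian motion independent of $x(0)$, and $\Sigma$ is positive definite. The two initial laws may differ. Observations $y$ depend on the path at finitely many times. The variational family used in [1–3] has Gaussian $x(0)$ and affine drift $g(x,t)=A(t)x+b(t)$.

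### 2.2 The continuous and approximate ELBOs

Fix a grid $0=\tau_0<\dots<\tau_n=T$ containing the observation times. Put $x_i=x(\tau_i)$, $\Delta_i=\tau_{i+1}-\tau_i$ and $\Delta t=\max_i\Delta_i$. The Euler–Maruyama chain $\tilde p$ has the initial law of $p$ and transitions $\mathcal N(x_i+\Delta_i f(x_i,\tau_i),\Delta_i\Sigma)$. We compare

$$
\begin{aligned}
\mathcal L_{\rm cont}&=\mathbb E_q\log p(y\mid x)-\mathrm{KL}(q\,\|\,p),\\
\mathcal L_{\rm approx}&=\mathbb E_q\log p(y\mid x)-\mathrm{KL}\big(q(x_{0:n})\,\|\,\tilde p\big).
\end{aligned}
$$

As in [3, Appendices C and E], $q(x_{0:n})$ is the exact marginal of $q$ on the grid.

## 3 Drift swapping

### 3.1 A remainder shared by all priors

We may take $\Sigma=I$ and start every process from the initial law of $q$ (Appendix B). We identify a drift $h$ with the process $h(x(t),t)$ under $q$. Its *frozen* version $\bar h$ equals $h(x_i,\tau_i)$ for $t\in[\tau_i,\tau_{i+1})$. For processes $u,v$, write

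$$
\langle u,v\rangle=\mathbb E_q\int_0^T u(t)^\top v(t)\,dt,\qquad \|u\|^2=\langle u,u\rangle .
$$

Let $\tilde p^{\,h}$ be the Euler–Maruyama chain with drift $h$, and set

$$
K(h)=\mathrm{KL}\big(q(x_{0:n})\,\|\,\tilde p^{\,h}\big).
$$

The central observation is that

$$
R=\tfrac12\|g-\bar h\|^2-K(h)
$$

does not depend on $h$. We can therefore estimate $R$ with any drift we like. For $h=0$ the Euler–Maruyama chain is exact, and data processing gives $R\ge0$. For $h=g$, nonnegativity of the KL divergence gives $R\le\frac12\|g-\bar g\|^2$.

### 3.2 Recovering the approximation guarantee

**Theorem 1.** For Lipschitz drifts of linear growth (Appendix A), there is a constant $C$ such that every grid satisfies $|\mathcal L_{\rm cont}-\mathcal L_{\rm approx}|\le C(\Delta t)^{1/2}$.

*Proof sketch.* The two KL terms are $\frac12\|g-f\|^2$ and $\frac12\|g-\bar f\|^2-R$. Freezing either drift moves it by $O((\Delta t)^{1/2})$ in norm, which controls both $R$ and the difference of squares. Appendix B gives the precise statement and the complete argument.

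The constant depends on $g$ only through its regularity bound. This is the uniformity over variational parameters that Hu et al. use to study convergence of maximizers.

### 3.3 The optimal rate for Gaussian variational families

**Theorem 2.** If, in addition, $g$ is affine in $x$ and $x(0)$ is Gaussian under $q$, then $|\mathcal L_{\rm cont}-\mathcal L_{\rm approx}|\le C'\Delta t$.

*Proof sketch.* Up to $O(\Delta t)$, the gap is the error of a Riemann sum whose integrand depends only on the one-time marginals of $q$. The marginals at times $s<t$ can be coupled at distance $O(\sqrt t-\sqrt s)$, and these distances telescope. The details are in Appendix C, which is not needed for Theorem 1.

## 4 Related work

**Variational objectives for SDEs.** The affine variational family is due to Archambeau et al. [1]. Verma et al. [2] rewrite the discretized prior through its likelihood ratio against a linear reference chain, in order to derive inference and learning updates. We use the same kind of ratio for error analysis. Passages from discrete to continuous objectives appear informally in Winther et al. [4], and in the analysis of diffusion samplers by Berner et al. [5]. Smith et al. [6] avoid the grid by estimating the continuous objective at random times. The closest work is Hu et al. [3], to whom Theorem 1 for affine $g$ is due. Theirs is the only earlier proof of it that we know, and our Lemma 1 is a shorter form of its standard moment estimates.

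**Entropy bounds for Euler–Maruyama chains.** Dalalyan and Tsybakov [7] and Dalalyan [8] interpolate the chain by a diffusion with frozen drift, then apply Girsanov's theorem and data processing. Chen et al. [9] use this method when the two drifts differ. Our inequality $R\ge0$ is the bound that this method gives, although we need no interpolation. The invariance of $R$ reflects another known fact: grid values are a sufficient statistic for frozen-drift models, as used in work on asymptotic equivalence of experiments [10, 11]. Our contribution is to combine these ideas into a two-sided bound on the ELBO.

**Riemann sums of Markov processes.** Ganychenko and Kulik [12] obtain weak rates for nonsmooth integrands from the time regularity of transition laws. Theorem 2 follows the same principle, using a Gaussian coupling and a matrix square root inequality of van Hemmen and Ando [13]. We reprove the case of that inequality that we need.

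## 5 An exactly solvable example

Take $D=T=\Sigma=1$, equal initial laws, a uniform grid, $g=0$, and $f(x,t)=\kappa+t$ with $\kappa\ge0$. Since $g=\bar g$, we have $R=0$, and so

$$
\mathcal L_{\rm approx}-\mathcal L_{\rm cont}
=\frac12\int_0^1(\kappa+t)^2dt-\frac{\Delta t}{2}\sum_{i=0}^{n-1}(\kappa+\tau_i)^2
=\Big(\frac\kappa2+\frac14\Big)\Delta t-\frac{(\Delta t)^2}{12}.
$$

Thus the rate in Theorem 2 cannot be improved.

Letting $\kappa\to\infty$ also shows that the constant in Theorem 1 must depend on the size of $f$, and not only on its Lipschitz constant. The linear growth constant of $f$ is part of the standing assumptions of [3] and enters their proof, although it is omitted from the displayed arguments of their constant. We record this dependence explicitly.

## 6 Discussion

The ELBO approximation guarantee follows from one likelihood ratio and one moment estimate. Gaussianity is used only for the sharper rate. The proof of Theorem 1 also uses time regularity only within each cell $[\tau_i,\tau_{i+1})$. It therefore allows the variational drift to jump at observation times, as exact posterior drifts generally do.

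Two restrictions of the original theorem remain: the diffusion coefficient is constant, and the drifts are globally Lipschitz in space. We also do not address the first-order rate for nonlinear variational drifts.

# Appendix

- Appendix A: Assumptions and standard facts
- Appendix B: Proof of the approximation guarantee
- Appendix C: Proof of the first-order rate

## A Assumptions and standard facts

We write $|\cdot|$ for the Euclidean and operator norms, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. The path $x$ always has law $q$.

We assume $\|x(0)\|_2<\infty$. So that the difference of the ELBOs is defined, we take their common terms $\mathbb E_q\log p(y\mid x)$ and $\mathrm{KL}(q(x_0)\,\|\,p(x_0))$ to be finite.

**Assumption (Regular drifts).** There is a constant $L$ such that both $h=f$ and $h=g$ satisfy, for all $x,x'\in\mathbb R^D$ and $s,t\in[0,T]$,

$$
|h(x,t)|\le L(1+|x|),\qquad
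|h(x,t)-h(x',s)|\le L\big(|x-x'|+(1+|x'|)\,|t-s|\big). \tag{1}
$$

This contains the setting of [3, Appendices A and E]. There, $f$ is jointly $L_f$-Lipschitz with linear growth constant $C_2$, while $A$ and $b$ are bounded by $M$ and $M$-Lipschitz. Since

$$
g(x,t)-g(x',s)=A(t)(x-x')+(A(t)-A(s))x'+b(t)-b(s),
$$

condition (1) holds with $L=\max\{M,L_f,C_2\}$.

Besides the chain rule for KL divergence and Grönwall's inequality, we use two textbook facts.

**Girsanov's formula.** An SDE with $\Sigma=I$, a square-integrable initial state, and a measurable drift that is Lipschitz and of linear growth in $x$, uniformly in $t$, has a unique strong solution with bounded second moments on $[0,T]$. If $q$ and $p^h$ are the laws of two such solutions, with drifts $g$ and $h$ and the same initial law, then

$$
\mathrm{KL}(q\,\|\,p^h)=\tfrac12\|g-h\|^2. \tag{2}
$$

See [14, Section 5.2] for existence and [14, Section 3.5] for Girsanov's theorem under linear growth. Formula (2) is the usual expression for the path term of $\mathcal L_{\rm cont}$, and is also the starting point of the proof in [3].

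**Nonnegativity and data processing.** For probability measures $\mu,\nu$ and a measurable map $\pi$,

$$
0\le \mathrm{KL}(\mu\circ\pi^{-1}\,\|\,\nu\circ\pi^{-1})\le \mathrm{KL}(\mu\,\|\,\nu). \tag{3}
$$

## B Proof of the approximation guarantee

**Theorem 1 (Precise statement).** Under the assumptions of Appendix A, every grid satisfies

$$
|\mathcal L_{\rm cont}-\mathcal L_{\rm approx}|\le C\,(\Delta t)^{1/2},
$$

where $C$ depends only on $\mathbb E_q|x(0)|^2$, $T$, $D$, $L$, $|\Sigma^{1/2}|$ and $|\Sigma^{-1/2}|$.

*Proof.* The map $x\mapsto\Sigma^{-1/2}x$ preserves KL divergences and commutes with Euler–Maruyama discretization. The transformed drifts satisfy (1) with constant $L|\Sigma^{-1/2}|\max\{1,|\Sigma^{1/2}|\}$, and $\|x(0)\|_2$ is multiplied by at most $|\Sigma^{-1/2}|$. We may therefore take $\Sigma=I$.

By the chain rule, both ELBOs contain the same initial KL term. It cancels, as does the likelihood term, so we may start all processes from $q(x_0)$. In the notation of Section 3.1, (2) now gives

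$$
\mathcal L_{\rm approx}-\mathcal L_{\rm cont}=\tfrac12\|g-f\|^2-K(f). \tag{4}
$$

Two lemmas control the right side. Put

$$
B=\big(1+\|x(0)\|_2+\sqrt{DT}\big)e^{LT},\qquad
c=L\sqrt T\,\big(\sqrt D+(L+1)B\sqrt T\big).
$$

**Lemma 1 (Freezing).** We have $1+\|x(t)\|_2\le B$ for all $t$. Every $h$ satisfying (1) obeys

$$
\|h\|\le LB\sqrt T,\qquad \|h-\bar h\|\le c\sqrt{\Delta t}.
$$

*Proof.* Let $m(t)=1+\|x(t)\|_2$. Integrating the SDE for $q$ and applying Minkowski's inequality gives, for $s\le t$,

$$
\|x(t)-x(s)\|_2\le L\int_s^t m(u)\,du+\sqrt{D(t-s)}. \tag{5}
$$

Taking $s=0$ yields $m(t)\le m(0)+\sqrt{DT}+L\int_0^t m(u)\,du$, so $m\le B$ by Grönwall's inequality. Hence $\|h(x(t),t)\|_2\le LB$. By (1) and (5),

$$
\|h(x(t),t)-h(x(s),s)\|_2\le L\big(\sqrt{D(t-s)}+(L+1)B(t-s)\big).
$$

For $t\in[\tau_i,\tau_{i+1})$, take $s=\tau_i$ and use $t-s\le\Delta t\le\sqrt{T\Delta t}$. Squaring these two bounds on $h$ and integrating over $t$ proves the lemma. $\square$

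**Lemma 2 (Drift swapping).** There is a number $R\in\big[0,\frac12\|g-\bar g\|^2\big]$ such that

$$
K(h)=\tfrac12\|g-\bar h\|^2-R\qquad\text{for every $h$ satisfying (1).}
$$

*Proof.* The chain $\tilde p^{\,0}$ is exactly Brownian motion observed on the grid. By (2) and (3), $0\le K(0)\le\frac12\|g\|^2<\infty$. Thus $R:=\frac12\|g\|^2-K(0)$ is nonnegative.

Write $h_i=h(x_i,\tau_i)$. Dividing the transition densities of the two chains gives

$$
\log\frac{d\tilde p^{\,h}}{d\tilde p^{\,0}}
=\sum_{i=0}^{n-1}\Big(h_i^\top(x_{i+1}-x_i)-\tfrac12\Delta_i|h_i|^2\Big),
$$

which is $q$-integrable by Lemma 1. Under $q$, the increment $x_{i+1}-x_i$ is $\int_{\tau_i}^{\tau_{i+1}}g(x(t),t)\,dt$ plus a centered Brownian increment independent of $h_i$. Therefore

$$
K(h)=K(0)-\mathbb E_q\log\frac{d\tilde p^{\,h}}{d\tilde p^{\,0}}
=K(0)-\langle\bar h,g\rangle+\tfrac12\|\bar h\|^2
=\tfrac12\|g-\bar h\|^2-R.
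$$

Taking $h=g$ and using $K(g)\ge0$ gives the upper bound on $R$. $\square$

To finish, apply Lemma 2 with $h=f$ in (4), and expand $g-\bar f=(g-f)+(f-\bar f)$:

$$
\mathcal L_{\rm approx}-\mathcal L_{\rm cont}
=R-\tfrac12\|f-\bar f\|^2-\langle g-f,\,f-\bar f\rangle .
$$

By the two lemmas, both $R$ and $\frac12\|f-\bar f\|^2$ lie in $[0,\frac12c^2\Delta t]$. The Cauchy–Schwarz inequality then gives

$$
|\mathcal L_{\rm cont}-\mathcal L_{\rm approx}|
\le \tfrac12c^2\Delta t+c\,\|g-f\|\sqrt{\Delta t}
\le c\sqrt T\,\big(\tfrac12c+2LB\big)\sqrt{\Delta t}. \qquad\blacksquare
$$

## C Proof of the first-order rate

**Theorem 2 (Precise statement).** Under the assumptions of Appendix A, suppose that $g(x,t)=A(t)x+b(t)$ and that $x(0)$ is Gaussian under $q$. Then every grid satisfies

$$
|\mathcal L_{\rm cont}-\mathcal L_{\rm approx}|\le C'\Delta t,
$$

where $C'$ depends only on the quantities listed in Theorem 1. In particular, no lower bound on the initial covariance is required.

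*Proof.* We keep the reductions and notation of Appendix B, which preserve the additional hypotheses. The symbol $\lesssim$ hides constants depending only on $B,T,D,L$. Note that (1) implies $|A(t)|\le L$.

Put $\gamma=g-f$, so that $g-\bar f=\bar\gamma+(g-\bar g)$. By (4) and Lemma 2,

$$
\mathcal L_{\rm approx}-\mathcal L_{\rm cont}
=\Big(R-\tfrac12\|g-\bar g\|^2\Big)-\langle\bar\gamma,\,g-\bar g\rangle
+\tfrac12\big(\|\gamma\|^2-\|\bar\gamma\|^2\big). \tag{6}
$$

The first term has absolute value at most $\frac12c^2\Delta t$ by Lemmas 1 and 2.

**The cross term.** For $s=\tau_i\le t<\tau_{i+1}$,

$$
\begin{aligned}
g(x(t),t)-g(x(s),s)={}&A(s)\big(w(t)-w(s)\big)+A(s)\int_s^t g(x(u),u)\,du\\
&+\big[g(x(t),t)-g(x(t),s)\big].
\end{aligned}
$$

The first summand is centered and independent of $\gamma(x(s),s)$, so it contributes nothing. The other two have $\|\cdot\|_2$-norms at most $L^2B\Delta t$ and $LB\Delta t$. Since $\|\gamma(x(s),s)\|_2\le2LB$, we obtain $|\langle\bar\gamma,g-\bar g\rangle|\lesssim\Delta t$.

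**The Riemann sum.** The linear SDE has marginals $x(t)\sim\mathcal N(\mu(t),S(t))$, where

$$
\mu'(t)=\mathbb E_q\,g(x(t),t),\qquad S'=AS+SA^\top+I.
$$

Hence $|\mu'|\le LB$ and $|S'|\le2LB^2+1$. Let $\Phi(t,u)$ be the flow of $v'=Av$ from time $u$ to time $t$. Grönwall's inequality gives $|\Phi(t,u)^{-1}|\le e^{LT}$, and so

$$
S(t)\succeq\int_0^t\Phi(t,u)\Phi(t,u)^\top du\succeq t\,e^{-2LT}I.
$$

Fix $s<t$ and put $P=S(t)^{1/2}$ and $Q=S(s)^{1/2}$. Let $v$ be a unit eigenvector of the symmetric matrix $P-Q$, with eigenvalue $\lambda$. From $P^2-Q^2=P(P-Q)+(P-Q)Q$ we get $v^\top(P^2-Q^2)v=\lambda\,v^\top(P+Q)v$. Consequently,

$$
|P-Q|\le\frac{e^{LT}\,|S(t)-S(s)|}{\sqrt t+\sqrt s}\lesssim\sqrt t-\sqrt s .
$$

Now take a single $\xi\sim\mathcal N(0,I)$ and set $z(t)=\mu(t)+S(t)^{1/2}\xi$. Since $t-s\le2\sqrt T(\sqrt t-\sqrt s)$, the preceding bounds give $\|z(t)-z(s)\|_2\lesssim\sqrt t-\sqrt s$.

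Each $z(t)$ has the law of $x(t)$, so $\psi(t):=\|\gamma(x(t),t)\|_2=\|\gamma(z(t),t)\|_2$. By (1),

$$
|\psi(t)-\psi(s)|\le2L\big(\|z(t)-z(s)\|_2+B(t-s)\big)\lesssim\sqrt t-\sqrt s .
$$

Using $\psi\le2LB$, we conclude that

$$
\big|\|\gamma\|^2-\|\bar\gamma\|^2\big|
\le\sum_{i=0}^{n-1}\int_{\tau_i}^{\tau_{i+1}}\big|\psi(t)^2-\psi(\tau_i)^2\big|\,dt
\lesssim\Delta t\sum_{i=0}^{n-1}\big(\sqrt{\tau_{i+1}}-\sqrt{\tau_i}\big)
=\sqrt T\,\Delta t .
$$

All three terms in (6) are therefore $O(\Delta t)$, with constants of the stated form. $\blacksquare$
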